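# On the Number of Lift-and-Project Cuts Needed for Two-Stage Distributionally Robust Disjunctive Programs with Non-Facial Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage distributionally robust disjunctive programs (TSDR-DPs) with binary first-stage variables, finitely many scenarios, relatively complete recourse, and an ambiguity set that has a finite separation algorithm. Bansal and Mehrotra (2019) solve them with lift-and-project cuts, each derived from a single disjunction, and prove finite convergence for facial disjunctions. We remove the facial assumption while keeping the same variables and the same family of cuts. For arbitrary finite disjunctions and bounded second-stage relaxations, our algorithm finds an $\epsilon$-optimal solution with $O(1/\epsilon)$ cuts. It needs only $O(\log(1/\epsilon))$ cuts when the second-stage optimal solutions are unique. The constants are explicit and may be exponential in the number of disjunctions. For rational second-stage data, a stopping rule makes the algorithm exact and finite without any boundedness assumption. Both orders in $\epsilon$ are worst-case optimal for bounding the objective with this family of cuts. Finally, we construct instances on which the required number of cuts is at least of order $1/\epsilon$ times the length of a shortest lift-and-project refutation of a prescribed 0-1 system.

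*Keywords:* distributionally robust optimization, disjunctive programming, decomposition algorithms, lift-and-project cuts, semi-continuous variables

## 1. Introduction

A TSDR-DP in conjunctive normal form is the problem

$$z^*=\min\Big\{c^Tx+\max_{P\in\mathfrak P}\mathbb E_P[\mathcal Q_\omega(x)]:x\in X\Big\},\tag{1}$$

where $X\subseteq\{0,1\}^p$ is defined by linear constraints, $\mathfrak P$ is a set of distributions on $\Omega$, and

$$\mathcal Q_\omega(x)=\min\Big\{g_\omega^Ty:\ y\in\mathbb R^q_+,\ W_\omega y\ge r_\omega-T_\omega x,\ \bigwedge_{j=1}^m\bigvee_{i\in H_j}\big(\eta^{ji}_{\omega,1}y\ge\eta^{ji}_{\omega,0}-\eta^{ji}_{\omega,2}x\big)\Big\}.\tag{2}$$

The sets $H_j$ are finite and $m\ge1$. We call the $m$ disjunctions *clauses* and their inequalities *terms*. A *clause cut* is an inequality satisfied by all points of the current linear relaxation that satisfy one chosen clause. These are the lift-and-project cuts of Balas (1998) for that clause.

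We make the following assumptions.

1. $X\neq\emptyset$.
2. Problem (2) is feasible and has a finite value for all $(x,\omega)\in X\times\Omega$.
3. $\Omega$ is finite.
4. A finite *distribution separation algorithm* maximizes any given linear function over $\mathfrak P$.
5. The set $\{y\in\mathbb R_+^q:W_\omega y\ge r_\omega-T_\omega x\}$ is bounded for all $(x,\omega)\in X\times\Omega$.

Assumptions 1–4 are the setting of Bansal and Mehrotra (2019). Assumption 5 will be removed for rational data.

Bansal and Mehrotra embed parametric clause cuts in the L-shaped method. Their algorithm is designed for sequentially convexifiable second stages (Balas et al., 1989). Their Theorem 8, which builds on Jeroslow (1980), proves finite convergence in the *facial* case, where every term meets the linear relaxation in a face.

Less is known about clause cuts outside that case. Sen and Sherali (1985) studied when disjunctive cutting plane methods converge. For general integer variables, Owen and Mehrotra (2001) showed that cutting off only the optimal vertex can lead to a wrong limit, and they obtained convergence by cutting at all near-optimal vertices. Averkov (2011) proved convergence of iterated closures for general families of disjunctions. These convergence results do not bound the number of cuts. Basu et al. (2023) gave a planar integer program with no finite optimality proof by variable disjunctions. Kojima and Takeda (2001) bounded the number of rounds of a different convexification scheme, in which each round has infinitely many constraints.

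In this paper we prove the following results, with no facial or sequential convexifiability assumption.

- Under Assumptions 1–5, an algorithm that uses only clause cuts in the second stage finds an $\epsilon$-optimal solution of (1) with $O(1/\epsilon)$ cuts. It uses $O(\log(1/\epsilon))$ cuts if every problem (2) has a unique optimal solution (Theorems 3 and 4). Each cut requires a few linear programs and no vertex enumeration. The constants depend on the instance.
- Under Assumptions 1–4 and for rational second-stage data, the algorithm finds an exact optimal solution in finitely many steps (Corollary 1). This extends the finite convergence theorem of Bansal and Mehrotra to all clauses.
- No method that bounds the objective by clause cuts can improve either order in $\epsilon$ in the worst case (Proposition 1). On some instances, the coefficient of $1/\epsilon$ must be exponential in a power of the input size (Theorem 5).

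To our knowledge, these are the first matching upper and lower bounds, in terms of $\epsilon$, on the number of clause cuts for general disjunctive programs.

### 1.1 Motivation for studying non-facial disjunctions

Semi-continuous variables, which are the main application in Bansal and Mehrotra (2019), are usually non-facial. So are bounded general integer variables and either-or constraints.

Finite algorithms for such problems are already available if one changes the formulation or the cuts. One can add binary variables and apply Bansal et al. (2018), or expand (2) into disjunctive normal form. One can also use disjunctions that combine many clauses, as in the cutting plane tree of Chen et al. (2011) and the decomposition methods of Qi and Sen (2017) and Luo et al. (2021). Kang and Bansal (2024) use extended formulations for multistage models.

These approaches enlarge either the space or the number of terms in the cut-generating linear program. Our question is whether the original variables and one clause at a time suffice, and at what cost.

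### 1.2 An illustrative example

**Example 1.** Take one scenario, $X=\{0\}$, and $b\in\{1,2\}$. The second stage minimizes $w_2-w_1$ over

$$\operatorname{conv}\{(1,b),\,(-b,-1),\,(\tfrac12,0),\,(0,-\tfrac12)\}$$

subject to the clauses $(w_1\le0)\vee(w_1\ge1)$ and $(w_2\le-1)\vee(w_2\ge0)$. After the translation $y=w+(b,1)$, this is a problem (2) with two semi-continuous variables.

The feasible points are $(1,b)$, $(-b,-1)$, and the points of the polygon with $w_1\le0\le w_2$. Hence the optimal value is $0$. The origin is optimal, and for $b=2$ it is the only optimal solution.

We show in Section 4 that the linear programming bound remains negative after any finite sequence of clause cuts. An algorithm that waits for a feasible optimum of the relaxation therefore never stops on this instance. □

### 1.3 Organization of this paper

Section 2 collects the background. Section 3 presents the algorithm and proves optimality and finite convergence. Section 4 gives the lower bounds, and Section 5 concludes.

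## 2. Necessary Background on Disjunctive Programming

Distances are measured in the $\ell_\infty$ norm. A minimum over the empty set and a distance to the empty set are $+\infty$. Let $\Gamma>0$ bound every $\|g_\omega\|_1$, and let $D>0$ bound the diameters of the sets in Assumption 5. By scaling all terms by one positive factor, we may assume that

$$\sum_{j=1}^m\max_{i\in H_j}\|\eta^{ji}_{\omega,1}\|_1\le1\qquad\text{for all }\omega\in\Omega.\tag{3}$$

### 2.1 Violations and selections

Fix $(\hat x,\omega)\in X\times\Omega$ and drop the index $\omega$. Let $Q=\mathcal Q_\omega(\hat x)$ and $R=\{y\in\mathbb R^q_+:Wy\ge r-T\hat x\}$. Define

$$\rho_{ji}(y)=\eta^{ji}_0-\eta^{ji}_2\hat x-\eta^{ji}_1y,\qquad\rho_j(y)=\min_{i\in H_j}\rho_{ji}(y),\qquad\rho(y)=\max\{0,\rho_1(y),\dots,\rho_m(y)\}.$$

Clause $j$ holds exactly on $\mathcal D_j=\{y:\rho_j(y)\le0\}$.

**Definition 1.** A *selection* is a vector $h\in H_1\times\dots\times H_m$. Its polytope is
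$$S_h=\{y\in R:\rho_{jh_j}(y)\le0\text{ for all }j\}.$$
The *selection of a point* $y$, written $h(y)$, takes in each clause $j$ the first index that attains $\rho_j(y)$. The number of distinct selections $h(y)$ with $y\in R$ is denoted by $N$.

The feasible set of (2) is $S=\bigcup_hS_h$, and $N\le\prod_j|H_j|$. The selection $h(y)$ is determined by the signs of the affine functions $\rho_{ji}-\rho_{ji'}$. Hence, for fixed $q$, we also have $N=O((\sum_j|H_j|^2)^q)$.

**Lemma 1.** *There is a number $\kappa\ge1$ such that $\min\{D,\operatorname{dist}(y,S_{h(y)})\}\le\kappa\rho(y)$ for all $y\in R$.*

*Proof.* There are finitely many selections, so we may fix $h=h(y)$. If $S_h\ne\emptyset$, we use the theorem of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. At $y$, that violation is $\rho(y)$. If $S_h=\emptyset$, then $\max_j\rho_{jh_j}$ has a positive minimum on the compact set $R$. □

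We set

$$M=(mN+1)\,\kappa\,\Gamma D.$$

Let $\gamma$ be the smallest of $\Gamma D$ and all positive numbers $g^Tv-Q$, where $v$ is a vertex of some $S_h$. Then $\gamma>0$. The algorithm does not need to know $N$, $\kappa$, or $\gamma$.

### 2.2 Parametric cuts

For each scenario we maintain a polytope $\mathcal K_\omega$ in the $(x,y)$ space. It is defined by $x\in[0,1]^p$, $y\ge0$, $T_\omega x+W_\omega y\ge r_\omega$, and the clause cuts found so far. Its slice at $\hat x$ is denoted by $K$, so $S\subseteq K\subseteq R$. Let

$$\delta_{\hat x}(x)=\sum_{k:\hat x_k=0}x_k+\sum_{k:\hat x_k=1}(1-x_k).$$

The next lemma is the usual lifting from a face (Balas et al., 1993).

**Lemma 2.** *Let $f$ be affine, with $f(y)\ge\beta$ on $K\cap\mathcal D_j$. Then there is $\mu\ge0$ such that $f(y)+\mu\delta_{\hat x}(x)\ge\beta$ is a clause cut for $\mathcal K_\omega$. Such a $\mu$ can be found by linear programming.*

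*Proof.* Intersect $\mathcal K_\omega$ with each term of clause $j$ in turn. The resulting polytopes have finitely many vertices. Those with $x=\hat x$ satisfy the inequality by hypothesis. All others have $\delta_{\hat x}(x)>0$ and satisfy it for large $\mu$. By Farkas' lemma, validity on the nonempty polytopes is a linear condition on $\mu$ and the multipliers. □

Adding this cut changes the slice to $K\cap\{f\ge\beta\}$.

### 2.3 Lengths of lift-and-project refutations

Let $Z\subseteq[0,1]^n$ be a polytope without 0-1 points. We write $\ell(Z)$ for the least number of successive clause cuts, for the clauses $(\xi_j\le0)\vee(\xi_j\ge1)$, that make $Z$ empty. This number is finite by sequential convexification (Balas, 1998). The following result, based on the clique-coloring systems of Pudlák (1997), is used only in Section 4.

**Theorem 1** (Dash, 2005). *There is a constant $c_0>0$ such that, for infinitely many $n$, some polytope $Z\subseteq[0,1]^n$ without 0-1 points has a description of size polynomial in $n$ and satisfies $\ell(Z)\ge2^{n^{c_0}}$.*

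## 3. Decomposition Algorithm for TSDR-DPs with Arbitrary Clauses

Throughout this section, Assumptions 1–5 hold and $0<\epsilon<\Gamma D$, except where stated otherwise in Corollary 1.

### 3.1 The decomposition algorithm

Algorithm 1 calls a subproblem routine, Algorithm 2. At a given $\hat x\in X$, this routine adds clause cuts to $\mathcal K_\omega$. It returns a feasible solution $y_\omega$ of (2), its cost $U_\omega$, and the value $L_\omega$ of the strengthened relaxation, with $U_\omega-L_\omega\le\epsilon$.

An optimal dual solution of that relaxation gives an affine function $\pi_\omega$ with $\pi_\omega(\hat x)=L_\omega$ and $\pi_\omega\le\mathcal Q_\omega$ on $X$. Example 1 shows that $L_\omega$ may never reach $U_\omega$. We close the difference with a term of the kind introduced by Laporte and Louveaux (1993):

$$\theta\ge\sum_{\omega\in\Omega}P_\omega\Big[\pi_\omega(x)+(U_\omega-L_\omega)\big(1-\delta_{\hat x}(x)\big)\Big].\tag{4}$$

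**Algorithm 1** Decomposition algorithm

1. Choose $\hat x\in X$ and set $UB\leftarrow\infty$.
2. For each $\omega\in\Omega$, run Algorithm 2 at $\hat x$ to obtain $y_\omega$, $U_\omega$, $L_\omega$, and $\pi_\omega$.
3. Find $P\in\mathfrak P$ that maximizes $\sum_\omega P_\omega U_\omega$.
4. If $c^T\hat x+\sum_\omega P_\omega U_\omega<UB$, set $UB$ to this value and store $(\hat x,\{y_\omega\})$.
5. Add (4) to the master problem, which minimizes $c^Tx+\theta$ over $x\in X$ subject to all cuts (4). Solve it, and let $\hat x$ be its solution and $LB$ its value.
6. If $LB\ge UB$, return the stored solution. Otherwise go to Line 2.

### 3.2 Solving subproblems using parametric cuts

We return to the notation of Section 2.1. Algorithm 2 keeps a *working point* $y\in K$, which need not be optimal for the relaxation. Each cut is aimed at the working point, and the working point then moves to a place where the new cut is tight. The analysis shows that each step either strengthens the relaxation or lowers a penalized cost of the working point.

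The penalized cost depends on a weight $0<\lambda\le\Gamma$ and on a reference selection $a$, which is the selection of some point of $R$. Define

$$f_h(y)=g^Ty+\lambda\sum_{l=1}^m\big(\rho_{lh_l}(y)-\rho_{la_l}(y)\big),\qquad f_{h,j}(y)=f_h(y)-\lambda\rho_{jh_j}(y),$$

$$\varphi(y)=\min_hf_h(y)=f_{h(y)}(y).$$

The functions $f_h$ and $f_{h,j}$ are affine, and $\varphi$ is concave.

**Algorithm 2** Subproblem routine

1. Let $y$ minimize $g^Ty$ over $K$. Set $a\leftarrow h(y)$, $\lambda\leftarrow\Gamma$, $U\leftarrow g^Ty+2\Gamma D$, and $d\leftarrow2\Gamma D$.
2. Let $\bar y$ minimize $g^Ty$ over $K$, and set $L\leftarrow g^T\bar y$. If $\varphi(\bar y)<\varphi(y)$, set $y\leftarrow\bar y$. Set $h\leftarrow h(y)$.
3. If $S_h\neq\emptyset$, find a vertex $v$ that minimizes $g^Tv$ over $S_h$. If $g^Tv<U$, set $U\leftarrow g^Tv$ and make $v$ the incumbent $y^I$.
4. If $U-L\le\epsilon$, return $y^I$, $U$, $L$, and $\pi$.
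5. If $U-L\le d/2$, set $d\leftarrow U-L$, set $a\leftarrow h(y^I)$ if an incumbent exists, and go to Line 2.
6. If $\min_{S_h}f_h<(U+L)/2$, set $\lambda\leftarrow\lambda/2$ and go to Line 2.
7. Choose $j$ that maximizes $\rho_j(y)$. Replace $y$ by a minimizer of $f_{h,j}$ over $K\cap\mathcal D_j$, and let $\beta$ be the minimum value. Lift $f_{h,j}\ge\beta$ by Lemma 2, add it to $\mathcal K_\omega$, and go to Line 2.

The minimization in Line 7 consists of $|H_j|$ linear programs. It is feasible because $S\subseteq K\cap\mathcal D_j$.

Several ingredients have precedents. Line 3 is a polishing step, as in Owen and Mehrotra (2001). Concave penalties for 0-1 programs go back to Raghavachari (1969). The rule of updating a bound and then moving, and the amortized count in Lemma 5, are modeled on real-time heuristic search (Korf, 1990).

**Lemma 3.** *For all $y\in R$, all selections $h$, and all $j$:*

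(a) $g^Ty-2\lambda D\le\varphi(y)\le g^Ty$.

(b) $f_{h,j}(y)\ge\varphi(y)-\lambda\rho_j(y)\ge g^Ty-3\lambda D$, *and the first inequality is an equality if $h=h(y)$.*

(c) *$f_h$ is Lipschitz with constant $3\Gamma$.*

*Proof.* We have $g^Ty-\varphi(y)=\lambda\sum_l(\rho_{la_l}(y)-\rho_l(y))$. The sum is nonnegative, is $2$-Lipschitz by (3), and vanishes at a point of $R$ whose selection is $a$. This proves (a).

The first inequality in (b), and its equality case, follow from $\rho_{lh_l}\ge\rho_l$ for $l\ne j$. The function $\rho_j$ is $1$-Lipschitz and is nonpositive on the nonempty set $S$. Hence $\rho_j\le D$ on $R$, which together with (a) gives the second inequality.

Finally, (3) shows that $f_h$ has Lipschitz constant at most $\Gamma+2\lambda\le3\Gamma$. □

**Lemma 4.** *The following statements hold during Algorithm 2.*

(a) *The working point lies in $K$, we have $L\le Q\le U$, and $U-L$ never increases. Until an incumbent exists, $U-L\ge\Gamma D$.*

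(b) $\lambda\ge d/(16D)$.

(c) *On entering Line 7, we have $\varphi(y)\le L$ and $U-\varphi(y)\le6\kappa\Gamma\rho(y)$.*

*Proof.* (a) The point chosen in Line 7 satisfies the new cut with equality, and no cut removes a point of $S$. If $L_0$ is the first value of $L$, then $Q\le L_0+\Gamma D$. The initial value of $U$ is therefore at least $Q+\Gamma D$. The remaining claims are immediate.

(b) The inequality holds initially, and $d$ only decreases. Suppose that $\lambda$ is halved. Then some $v\in S_h$ has $f_h(v)<(U+L)/2$, while $g^Tv\ge U$ by Line 3. Lemma 3(a) gives $f_h(v)\ge\varphi(v)\ge U-2\lambda D$. Since the test in Line 5 failed,
$$2\lambda D>(U-L)/2>d/4.$$
The halved weight thus exceeds $d/(16D)$.

(c) Line 2 and Lemma 3(a) give $\varphi(y)\le\varphi(\bar y)\le L$. Recall that $h=h(y)$, so $f_h(y)=\varphi(y)$.

Suppose first that $S_h\neq\emptyset$. The test in Line 6 failed, so $\min_{S_h}f_h\ge(U+\varphi(y))/2$. Lemmas 1 and 3(c) give $\min_{S_h}f_h\le\varphi(y)+3\kappa\Gamma\rho(y)$. Combining the two inequalities proves the claim.

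Suppose now that $S_h=\emptyset$. Lemma 1 gives $D\le\kappa\rho(y)$. Since $g^Ty\ge L_0$,
$$U-\varphi(y)\le2\Gamma D+2\lambda D\le4\kappa\Gamma\rho(y).\qquad□$$

The next lemma is the main step of the analysis.

**Lemma 5.** *Suppose that $n$ cuts are added during a period in which $\lambda$ and $a$ do not change. Suppose also that $0<\underline d\le U-L\le\overline d$ at each of these cuts. Then*

$$n\le14\,(mN+1)\,\frac{\kappa\Gamma}{\lambda}\,\ln\Big(1+\frac{\overline d+3\lambda D}{\underline d}\Big).\tag{5}$$

*Proof.* Let $\Sigma$ be the set of pairs $(h(y),j)$ with $y\in R$ and $1\le j\le m$. Then $|\Sigma|\le mN$. For the $k$th cut of the period, let $y^k$ and $K_k$ be the working point and the slice on entering Line 7, and let $\sigma_k\in\Sigma$ be the pair used. Put

$$t_k(\sigma)=\min_{y\in K_k}f_\sigma(y),\qquad\sigma\in\Sigma.$$

Each $t_k(\sigma)$ is nondecreasing in $k$. We claim that

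$$t_k(\sigma_k)\le\varphi(y^k)-\lambda\rho(y^k)\qquad\text{and}\qquad t_{k+1}(\sigma_k)\ge\varphi(y^{k+1})\quad(k<n).\tag{6}$$

By Lemma 4(c), $\rho(y^k)>0$, so the chosen clause $j$ has $\rho_j(y^k)=\rho(y^k)$. The first inequality in (6) now follows from $y^k\in K_k$ and the equality case of Lemma 3(b).

For the second, let $y'$ be the minimizer found in Line 7. Since $\rho_j(y')\le0$, Lemma 3(b) gives
$$t_{k+1}(\sigma_k)\ge\beta=f_{\sigma_k}(y')\ge\varphi(y').$$
Until the next cut, the working point changes only when $\varphi$ decreases. Hence $\varphi(y')\ge\varphi(y^{k+1})$, and (6) is proved.

Define the nonincreasing function $E(t)=\underline d+\max\{Q-t,0\}$. At the $k$th cut we have $\varphi(y^k)\le L\le Q\le U$. Lemma 4(c) therefore yields

$$E(\varphi(y^k))\le(U-L)+(U-\varphi(y^k))\le2\,(U-\varphi(y^k))\le12\kappa\Gamma\rho(y^k).$$

Let $\vartheta=\lambda/(12\kappa\Gamma)$, so that $\vartheta\le1/12$. Together with (6), this gives

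$$E(t_k(\sigma_k))\ge E(\varphi(y^k))+\lambda\rho(y^k)\ge(1+\vartheta)E(\varphi(y^k)),$$

$$E(t_{k+1}(\sigma_k))\le E(\varphi(y^{k+1}))\qquad(k<n).$$

Now consider the potential

$$\Phi_k=\sum_{\sigma\in\Sigma}\ln E(t_k(\sigma))-\ln E(\varphi(y^k)).$$

No summand with $\sigma\neq\sigma_k$ increases from $k$ to $k+1$. The last two inequalities thus imply $\Phi_{k+1}\le\Phi_k-\ln(1+\vartheta)$ for $k<n$.

At the first cut of the period, $L\ge Q-\overline d$. By Lemma 3, all numbers $t_k(\sigma)$ and $\varphi(y^k)$ are at least $Q-\overline d-3\lambda D$. All values of $E$ in the potential therefore lie in $[\underline d,\ \underline d+\overline d+3\lambda D]$. It follows that

$$(n-1)\ln(1+\vartheta)\le\Phi_1-\Phi_n\le(mN+1)\ln\Big(1+\frac{\overline d+3\lambda D}{\underline d}\Big).$$

We have $\ln(1+\vartheta)\ge\vartheta/(1+\vartheta)\ge\lambda/(13\kappa\Gamma)$. This proves (5) with $n-1$ in place of $n$ and $13$ in place of $14$. The expression multiplying $14$ in (5) is at least $2\ln2>1$, so (5) follows. □

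### 3.3 Optimality and finite convergence

We first analyze the subproblem routine. The numerical constants have not been optimized.

**Theorem 2.** *Under Assumptions 1–5 and for $0<\epsilon<\Gamma D$, Algorithm 2 terminates with a feasible $y^I$ such that $L\le Q\le U=g^Ty^I\le L+\epsilon$. Moreover:*

(i) *It adds at most $2000\,M/\epsilon$ cuts.*

(ii) *If $\epsilon<\gamma$, then $y^I$ is optimal.*

(iii) *Suppose that all optimal solutions $y$ of (2) have the same selection $h(y)$, as happens when the optimal solution is unique. If $\epsilon\le\gamma$, then it adds at most $3000\,(M/\gamma)\,(1+\ln(\gamma/\epsilon))$ cuts.*

*Proof.* We use an elementary estimate. Let $s_0<s_1<\cdots$ satisfy $s_0\ge1/16$ and $s_{i+1}\ge2s_i$. The function $\ln(3+6s)/s$ is decreasing for $s>0$, and $3+6\cdot2^i/16\le2^{i+2}$. Hence

$$\sum_i\frac1{s_i}\le32,\qquad\sum_i\frac{\ln(3+6s_i)}{s_i}\le16\ln2\sum_{i\ge0}\frac{i+2}{2^i}<67.\tag{7}$$

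(i) A *phase* is a maximal period in which $d$ is constant. During a phase, $a$ is constant, and $d/2<U-L\le d$ at every cut.

Apply Lemma 5 to each value of $\lambda$ in the phase, and write $s=\lambda D/d$. That value accounts for at most $14(M/d)\ln(3+6s)/s$ cuts. Lemma 4(b) gives $s\ge1/16$, so by (7) the phase has at most $938M/d$ cuts. The value of $d$ is at least halved from one phase to the next. For every $\tau>0$, the phases with $d\ge\tau$ therefore contain at most

$$1876\,M/\tau\tag{8}$$

cuts in total. Since $d>\epsilon$ throughout, (i) follows.

Because $d>\epsilon$ and $\lambda>\epsilon/(16D)$, Lines 5 and 6 make only $O(1+\log(\Gamma D/\epsilon))$ updates. Thus the algorithm terminates. At termination $U-L\le\epsilon<\Gamma D$, so an incumbent exists by Lemma 4(a).

(ii) The incumbent is a vertex of some $S_h$, and its cost is less than $Q+\gamma$. By the definition of $\gamma$, its cost is $Q$.

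(iii) Let $a^*$ be the common selection of the optimal solutions. By (8), the phases with $d\ge\gamma$ contain at most $1876M/\gamma$ cuts. During these phases $\lambda\ge\gamma/(16D)$.

Suppose that Line 5 sets $d<\gamma$. An incumbent then exists, and it is optimal by the argument in (ii). From this moment on, $U=Q$ and $a=a^*$.

We claim that $\lambda$ is no longer halved once $\lambda\le\gamma/(2D)$. Let $v$ be a vertex of any $S_h$. If $v$ is optimal, then $h(v)=a^*$ and $\varphi(v)=Q$. Otherwise, Lemma 3(a) gives $\varphi(v)\ge Q+\gamma-2\lambda D\ge Q$. Since $f_h$ is affine and $f_h\ge\varphi$, we obtain $\min_{S_h}f_h\ge Q\ge(U+L)/2$. The test in Line 6 fails, which proves the claim.

Consequently $s=\lambda D/\gamma\ge1/16$ throughout the run. For the remaining cuts, apply Lemma 5 once for each value of $\lambda$, with $\underline d=\epsilon$ and $\overline d=\gamma$. The logarithm in (5) is at most $\ln(\gamma/\epsilon)+\ln(3+6s)$. By (7), there are at most $14(M/\gamma)(32\ln(\gamma/\epsilon)+67)$ such cuts. Adding $1876M/\gamma$ proves (iii). □

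From now on, $\overline M$ is the largest value of $M$ and $\underline\gamma$ is the smallest value of $\gamma$ over $X\times\Omega$.

**Theorem 3 (Optimality Result).** *Under Assumptions 1–5 and for $0<\epsilon<\Gamma D$, the solution returned by Algorithm 1 is feasible and has worst-case expected cost at most $z^*+\epsilon$. If $\epsilon<\underline\gamma$, it is optimal.*

*Proof.* The stored solution is feasible, and Line 3 shows that its worst-case expected cost is $UB$.

Consider the bracket in a cut (4) generated at $\hat x$. For $x\in X\setminus\{\hat x\}$ we have $\delta_{\hat x}(x)\ge1$, so the bracket is at most $\pi_\omega(x)\le\mathcal Q_\omega(x)$. At $x=\hat x$ it equals $U_\omega\le\mathcal Q_\omega(\hat x)+\epsilon$. Hence, for every $x\in X$, the value
$$\theta=\max_{P\in\mathfrak P}\mathbb E_P[\mathcal Q_\omega(x)]+\epsilon$$
satisfies all cuts (4). At termination, $UB\le LB\le z^*+\epsilon$.

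If $\epsilon<\underline\gamma$, Theorem 2(ii) gives $U_\omega=\mathcal Q_\omega(\hat x)$ in every call. The same argument then yields $UB\le z^*$. □

**Theorem 4 (Convergence Result).** *Under Assumptions 1–5 and for $0<\epsilon<\Gamma D$, Algorithm 1 terminates after at most $|X|$ calls to the distribution separation algorithm. The total number of clause cuts is at most*

$$2000\,|X|\,|\Omega|\,\overline M/\epsilon.$$

*If every problem (2) with $(x,\omega)\in X\times\Omega$ has a unique optimal solution and $\epsilon\le\underline\gamma$, this number is also at most*

$$3000\,|X|\,|\Omega|\,(\overline M/\underline\gamma)\big(1+\ln(\underline\gamma/\epsilon)\big).$$

*Proof.* Suppose that the master problem returns a point $\hat x$ that has already been evaluated. The cut (4) generated at that point gives $LB\ge c^T\hat x+\sum_\omega P_\omega U_\omega\ge UB$, and the algorithm stops. Each point of $X$ is therefore evaluated at most once.

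Every line is finite by Assumptions 3 and 4, Theorem 2, and the finiteness of $X$. The constants in Theorem 2 do not depend on cuts added earlier, so we may sum its bounds over $X\times\Omega$. For the second bound, note that $(1+\ln(\gamma/\epsilon))/\gamma$ is nonincreasing in $\gamma\ge\epsilon$. □

**Corollary 1.** *Let a TSDR-DP satisfy Assumptions 1–4 and have rational second-stage data. One can compute bounds on $y$ and a tolerance $\epsilon$ for which Algorithm 1 returns an optimal solution in finitely many steps.*

*Proof.* Scale the constraints and the whole objective so that the second-stage data are integral. Let $\Delta\ge1$ bound the absolute subdeterminants of each matrix formed by $W_\omega$, the identity, and the rows $\eta^{ji}_{\omega,1}$. Let $B\ge1$ bound the absolute values of all right-hand sides for $x\in\{0,1\}^p$.

By Assumption 2, each value $\mathcal Q_\omega(x)$ with $x\in X$ is attained at a vertex of one of the pointed polyhedra $S_h$. By Cramer's rule, the coordinates of this vertex are at most $q\Delta B$. Adding these upper bounds changes no such value and establishes Assumption 5. It also leaves $\Delta$ valid. The normalization (3) does not change the sets $S_h$.

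The cost of every vertex of every $S_h$ is a fraction with denominator at most $\Delta$. Two distinct costs therefore differ by at least $\Delta^{-2}$, and $\underline\gamma\ge\min\{\Gamma D,\Delta^{-2}\}$. Take $\epsilon$ to be half of this lower bound and apply Theorems 3 and 4. □

**Remark 1.** In Corollary 1, optimality is certified by a small gap together with the spacing of the vertex costs. The relaxation itself need not attain $Q$. The bounds above count cuts and are not claims of polynomial running time.

**Remark 2.** Further valid cuts, such as the most violated cut of Bansal and Mehrotra (2019), may be added in Line 7 of Algorithm 2 just before the new working point is computed. Inequalities (6) remain valid, and so do the bounds on the number of executions of Line 7.

## 4. Lower Bounds on the Number of Clause Cuts

The instances in this section have one scenario and $X=\{0\}$. Any method that uses clause cuts then produces relaxations $K_0\supseteq K_1\supseteq\cdots$, where $K_{s+1}$ arises from $K_s$ by one cut. The lower bounds hold for every choice of clauses and cuts.

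### 4.1 Two semi-continuous variables

**Proposition 1.** *In Example 1, the minimum of the objective over $K_s$ is at most $-1/(s+2)$ for $b=1$, and at most $-1/(3\cdot2^s-1)$ for $b=2$.*

*Proof.* Let $z_0=1/2$ and $z_{s+1}=z_s/(b+z_s)$. We show by induction that $K_s$ contains $(z_s,0)$ and $(0,-z_s)$. This holds for $s=0$.

The points $(1,b)$ and $(-b,-1)$ are feasible and belong to every $K_s$. Furthermore,

$$(z_{s+1},0)\in\operatorname{conv}\{(1,b),(0,-z_s)\},\qquad(0,-z_{s+1})\in\operatorname{conv}\{(-b,-1),(z_s,0)\}.$$

Thus both new points lie in $K_s$. A cut from the first clause keeps $(1,b)$ and $(0,-z_s)$, and hence keeps $(z_{s+1},0)$. It also keeps $(0,-z_{s+1})$, which satisfies that clause. The argument for the second clause is symmetric.

The objective value at $(z_s,0)$ is $-z_s$. Solving $1/z_{s+1}=b/z_s+1$ gives the stated bounds. □

A gap of $\epsilon$ therefore requires at least $1/\epsilon-2$ cuts when $b=1$. When $b=2$, where the optimal solution is unique, it requires at least $\log_2(1/(3\epsilon))$ cuts. Both orders in Theorems 2 and 4 are optimal.

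### 4.2 The combinatorial factor multiplies $1/\epsilon$

The bound in Theorem 2(i) is a product of $1/\epsilon$ and a factor that may be exponential in $m$. One might hope to do the exponential work once and then gain accuracy cheaply. We show that this is impossible in general.

Let $Z=\{\xi\in\mathbb R^n:C\xi\ge e\}\subseteq[0,1]^n$ be nonempty and contain no 0-1 point. Consider the second-stage problem

$$\begin{aligned}\min\ &-t\\ \text{s.t. }&(w,t)\in[-1,1]^n\times[0,1],\\ &(t\le0)\vee(C_iw\ge e_it)&&\text{for each row }i,\\ &(t\le0)\vee(w_j\le0)\vee(w_j\ge t)&&\text{for }j=1,\dots,n.\end{aligned}\tag{9}$$

After a translation of $w$, this has the form (2). A feasible point with $t>0$ would make $w/t$ a 0-1 point of $Z$. Hence the feasible set is $F=[-1,1]^n\times\{0\}$, and the optimal value is $0$.

**Theorem 5.** *Let $0<\epsilon<1$. Every sequence of clause cuts that raises the linear programming bound of (9) to at least $-\epsilon$ has more than*

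$$\big(\ell(Z)-1\big)\big(\lceil1/\epsilon\rceil-1\big)$$

*cuts.*

*Proof.* For integers $k\ge1$ and $s\ge0$, define

$$Z_{k,s}=\{\xi\in Z:(\xi/k,\,1/k)\in K_s\}.$$

Then $Z_{k,0}=Z$ for all $k$. We use two facts.

First, for fixed $k$, the sets $Z_{k,s}$ evolve by lift-and-project cuts. The points $(\xi/k,1/k)$ with $\xi\in Z$ satisfy all row clauses, so a cut from a row clause leaves $Z_{k,s}$ unchanged. A cut from the clause of $w_j$ restricts to an inequality in $\xi$ that holds at all points of $Z_{k,s}$ with $\xi_j\in\{0,1\}$. Passing from $Z_{k,s}=Z$ to the empty set therefore takes at least $\ell(Z)$ cuts.

Second, if $Z_{k,s}\neq\emptyset$, then $Z_{k+1,s}=Z$. To see this, let $\xi\in Z_{k,s}$ and $\xi'\in Z$. The point $(\xi'-\xi,0)$ lies in $F\subseteq K_s$. By convexity,

$$\Big(\frac{\xi'}{k+1},\frac1{k+1}\Big)=\frac k{k+1}\Big(\frac\xi k,\frac1k\Big)+\frac1{k+1}\,(\xi'-\xi,\,0)\in K_s.$$

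Now put $k^*=\lceil1/\epsilon\rceil-1\ge1$. For $k\le k^*$ we have $1/k>\epsilon$, so $Z_{k,s}$ is empty at the end of the sequence. Let $\tau_k$ be the first $s$ at which it is empty.

The first fact gives $\tau_1\ge\ell(Z)$. For $k<k^*$, the set $Z_{k,\tau_k-1}$ is nonempty, so $Z_{k+1,\tau_k-1}=Z$ by the second fact. The first fact then gives $\tau_{k+1}\ge\tau_k-1+\ell(Z)$. By induction, $\tau_{k^*}\ge k^*(\ell(Z)-1)+1$. □

Applying Theorem 5 to the polytopes of Theorem 1 gives instances of size polynomial in $n$, with at most three terms per clause. For every $0<\epsilon<1$, they require at least $(2^{n^{c_0}}-1)(1/\epsilon-1)$ clause cuts. The refutation of $Z$ must be repeated at each of the heights $1,\frac12,\frac13,\dots$

## 5. Conclusion and Future Work

Under Assumptions 1–4, TSDR-DPs with rational second-stage data can be solved exactly in finitely many steps with clause cuts in the original variables, whether or not the clauses are facial. Under Assumptions 1–5, the number of cuts needed for accuracy $\epsilon$ is $O(1/\epsilon)$. It is $O(\log(1/\epsilon))$ when the second-stage optimal solutions are unique. Neither order can be improved in the worst case for bounds proved by clause cuts, and a superpolynomial coefficient of $1/\epsilon$ is sometimes unavoidable.

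We have not shown that the dependence on $N$ and on $\kappa$ is separately optimal. Determining this dependence, and testing Algorithm 2 together with the usual separation of the optimal vertex, are natural next steps.
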